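# Tight Limits on Reasoner-Free Q-Partition Selection in Interactive Debugging of Propositional Knowledge Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

An interactive knowledge base debugger asks queries until a single diagnosis remains. Rodler (2016) showed that these queries can be chosen without a logical reasoner by searching only the *canonical* q-partitions. We determine how far this can be improved while the choice stays reasoner-free. Our setting is propositional logic with $m$ axioms, at most $k$ initial negative test cases, and $n$ given diagnoses, one of which is true. We count queries in the worst case, regardless of their length.

First, a two-way split of the diagnoses is a q-partition in every such problem if and only if no diagnosis on its negative side is covered by $k$ diagnoses on its positive side.

Second, if a strategy that picks q-partitions from the diagnoses and $k$ alone needs $T$ queries, then $9\,m^{1/k}(T\log n)^{1-1/k}$ canonical queries suffice. This is tight up to an absolute constant whenever $k\ge2$, $n\ge m^3$, $T\ge\log n$ and $m\ge k2^{k+1}T\log n$. For every fixed $k\ge 2$, the largest possible saving is therefore a factor $\Theta(\sqrt m)$.

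Third, for $k\ge2$ the upper bound persists, with an extra factor $O(k(\log n)^{1/k})$, against randomized debuggers that treat formulas as black boxes and pay for both queries and reasoner calls. This last bound is achieved by split-in-half selection of canonical queries.

## 1 Introduction

A faulty knowledge base (KB) usually admits many repairs. An interactive debugger narrows them down by asking an expert whether certain formulas hold in the intended domain [4]. Each query induces a *q-partition* of the candidate diagnoses, which records the candidates that each answer eliminates. Computing it normally takes calls to a reasoner.

Rodler [1] avoids these calls by using *canonical queries*, which consist of axioms of the KB. Their q-partitions follow from set comparisons. He asks whether this misses any q-partition in which every diagnosis predicts an answer [1, Sec. 3.4.2]. Rodler, Schmid and Schekotihin conjectured that it does not [2, Conjecture 1].

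The conjecture has elementary counterexamples (Remark 1). The more substantial question is what the restriction costs: *how many queries could a better reasoner-free method save?* The answer depends on a parameter that the canonical search ignores, the number $k$ of negative test cases. For propositional KBs with $m$ axioms and $n$ candidate diagnoses, we obtain the following.

1. **The full reasoner-free search space.** We characterize the two-way q-partitions that are guaranteed by the diagnoses and $k$ (Proposition 1). They can shorten a session from $\Omega(n/k)$ to $\lceil\log n\rceil$ queries.
2. **A tight limit on the saving.** Every reasoner-free strategy with $T$ queries can be replaced by $9\,m^{1/k}(T\log n)^{1-1/k}$ canonical queries (Proposition 2). For $k\ge2$, $n\ge m^3$ and $\log n\le T\le m/(k2^{k+1}\log n)$, only the constant can be improved (Proposition 3).
3. **A limit for black-box debuggers.** A slightly weaker bound holds against randomized debuggers that may also call a reasoner at unit cost (Proposition 4). If $k\ge\max\{2,\log m\}$, canonical split-in-half is within a factor $O(\log m\log n)$ of their worst-case cost, for every set of diagnoses.

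Section 2 fixes the setting. Section 3 discusses earlier work and proves the results in the order above. Section 4 concludes.

## 2 Preliminaries

### 2.1 Assumptions

The logic is propositional, and any formula may be used as a query. A finite set of formulas is identified with its conjunction. The task is to isolate the true diagnosis among $n\ge2$ given minimal diagnoses. Diagnoses that appear only later in a session are not considered. Logarithms are binary, except for $\ln$.

### 2.2 Knowledge Base Debugging: Basics

A *diagnosis problem instance* (DPI) consists of a KB $\mathcal K$ with $m$ axioms, background knowledge $\mathcal B$, positive test cases $P$ and negative test cases $\nu_1,\dots,\nu_k$. A set $Y\subseteq\mathcal K$ is *valid* if $Y\cup\mathcal B\cup P$ entails no $\nu_c$. This implies consistency. If there is no negative test case, we take $k=1$ and $\nu_1=\bot$. Test cases may be repeated, so $k$ is only an upper bound on their number.

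A *repair* is a maximal valid set, and a *minimal diagnosis* is the complement of a repair. We work with repairs and write $\mathbf R$ for the family of the $n$ given ones. It is an antichain: no member contains another.

We identify axioms with their indices. An *$(\mathbf R,k)$-instance* is any DPI with $m$ axioms and $k$ negative test cases in which every member of $\mathbf R$ is a repair.

### 2.3 Interactive Debugging: Basics

**The user.** The user has an intended KB that entails $R^*\cup\mathcal B\cup P$ for some $R^*\in\mathbf R$ and entails no $\nu_c$. This $R^*$ is unique, because the union of two distinct repairs is invalid. A query is answered *true* exactly if the intended KB entails it. It then becomes a positive test case, and otherwise a negative one. A repair *survives* as long as it stays valid.

**Q-partitions.** Let $V$ be a family of surviving repairs. The q-partition $\langle V^+,V^-,V^0\rangle$ of a formula $Q$ is defined with respect to the current test cases:

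- $R\in V^+$ if $R\cup\mathcal B\cup P\models Q$;
- $R\in V^-$ if $R\cup\mathcal B\cup P\cup\{Q\}$ entails a negative test case;
- $R\in V^0$ otherwise.

The formula is a *query* if $V^+$ and $V^-$ are non-empty. The answer *true* eliminates exactly $V^-$, and *false* eliminates exactly $V^+$.

**Canonical queries.** For $Q\subseteq\mathcal K$ we have $V^+=\{R\in V: Q\subseteq R\}$ and $V^0=\emptyset$. The q-partitions of such queries are exactly the canonical ones [1, Sec. 3.4].

Let $\mathrm{can}(\mathbf R)$ be the least depth of a decision tree that identifies $R^*$ by tests "$Q\subseteq R^*$?". Tests whose answer is already known can be skipped. When all surviving candidates are used as leading diagnoses, $\mathrm{can}(\mathbf R)$ is a lower bound on the worst case of the method of [1], whatever its quality measure. Query enrichment and minimization do not change this, since they preserve the q-partition.

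## 3 Limits of Reasoner-Free Query Computation

### 3.1 Related Work

Canonical queries were introduced in [1] and developed in [2, 3]. Necessary conditions for non-canonical q-partitions are given in [1], and [2] reports that none occurred among about 900,000 examined q-partitions.

A canonical query is a group test on the diagnosis. By a theorem of Triesch [5], $\mathrm{can}(\mathbf R)\le\lceil\log n\rceil+d-1$ if all diagnoses have at most $d$ axioms. Large savings therefore require large diagnoses. Our characterization is related to cover-free families [6, 7], and Proposition 3 uses their standard random construction as a building block.

The closest work in technique is that of Knop, Lovett, McGuire and Yuan [8]; see also [9]. For a *total* Boolean function $f$ on $m$ bits, they turn a two-party protocol of cost $T$ for $f(x\wedge y)$ into a decision tree with $O(T^3\log m)$ conjunction tests. Section 3.5 follows their idea of embedding unique disjointness. Debugging gives a $k$-party *promise* problem, for which Example 1 rules out such a polynomial relation.

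### 3.2 Which Q-Partitions Are Available Without a Reasoner

The q-partition search of [1] receives the diagnoses but not the content of the formulas. The next definition covers methods with this design and also lets them know $k$.

**Definition 1.** A *reasoner-free strategy* for $(\mathbf R,k)$ is a binary tree with the following properties.

1. The root carries $\mathbf R$, and every leaf carries a single repair.
2. An inner node carrying $V$ is labeled with a partition $\langle V^+,V^-,V^0\rangle$ of $V$, where $V^+,V^-\ne\emptyset$. Its children carry $V\setminus V^-$ and $V\setminus V^+$.
3. In every $(\mathbf R,k)$-instance, formulas can be assigned to the inner nodes so that each has the prescribed q-partition after the answers leading to its node.

The least depth of such a tree is denoted by $\mathrm{rf}_k(\mathbf R)$.

Only the choice of q-partitions has to be reasoner-free. The formulas may depend on the instance in any way.

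**Definition 2.** A family $S\subseteq V$ is *$k$-closed in $V$* if every $R\in V$ that contains $R_1\cap\dots\cap R_k$ for some $R_1,\dots,R_k\in S$ belongs to $S$. Repetitions are allowed.

In terms of diagnoses, no diagnosis outside $S$ may be covered by $k$ diagnoses in $S$. This can be checked by set comparisons. The canonical criterion forbids covers by *any* number of diagnoses.

The following lemma supplies our hard instances. Valuations are written as their sets of true atoms.

**Lemma 1.** *Let $\mathbf R$ be an antichain on $\mathcal K$, and let $X_1,\dots,X_k\subseteq\mathcal K$ have intersection $R^*\in\mathbf R$. Let $\mathbf S$ be $\mathbf R$ or $\mathbf R\setminus\{R^*\}$. Take the axioms and $\nu_1,\dots,\nu_k$ to be distinct atoms, and let $P=\emptyset$. Let $\mathcal B$ be a formula whose models over these atoms are exactly*
$$w_R=R\quad(R\in\mathbf S),\qquad u_c=X_c\cup\{\nu_{c'}:c'\ne c\}\quad(1\le c\le k).$$
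*Then the repairs of this DPI are exactly the members of $\mathbf R$.*

*Proof.* The models of $\mathcal B$ that falsify $\nu_c$ are $u_c$ and all $w_R$. So $Y$ is valid exactly if it lies in a member of $\mathbf S$ or in every $X_c$. This is the case exactly if $Y$ lies in a member of $\mathbf R$. ∎

**Proposition 1.** *Let $\emptyset\ne S\subsetneq V\subseteq\mathbf R$.*

1. *If $S$ is $k$-closed in $V$, then*
$$Q_S=\bigvee_{R\in S}\ \bigwedge_{a\in R}a$$
*has the q-partition $\langle S,V\setminus S,\emptyset\rangle$ in every $(\mathbf R,k)$-instance, after any answers that all members of $V$ survive.*
2. *Otherwise there is an $(\mathbf R,k)$-instance in which, after any such answers, no formula has $V^+=S$.*

*Proof.* Ad 1. Every member of $S$ entails $Q_S$. Let $R\in V\setminus S$, and suppose that in the initial DPI $R\cup\mathcal B\cup P\cup\{Q_S\}$ entails no $\nu_c$. For each $c$, take a model $v_c$ of this set that falsifies $\nu_c$. It satisfies some $R_c\in S$.

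As $S$ is $k$-closed and $R\notin S$, there is an axiom $a\in(R_1\cap\dots\cap R_k)\setminus R$. The models $v_1,\dots,v_k$ show that $R\cup\{a\}$ is valid, which contradicts the maximality of $R$. So $R\in V^-$. By monotonicity, this remains true when test cases are added.

Ad 2. Choose $R^*\in V\setminus S$ and $R_1,\dots,R_k\in S$ with $R_1\cap\dots\cap R_k\subseteq R^*$. Apply Lemma 1 with $X_c=R^*\cup R_c$ and $\mathbf S=\mathbf R\setminus\{R^*\}$.

No $w_R$ satisfies $R^*$, because $\mathbf R$ is an antichain. Hence every model of $R^*\cup\mathcal B$ extends some $u_c$ and so satisfies $R_c$. Whatever positive test cases have been added, a formula entailed by all members of $S$ is therefore entailed by $R^*$. ∎

**Corollary 1.** *The number $\mathrm{rf}_k(\mathbf R)$ is the least depth of a tree that repeatedly splits the current family $V$ into a $k$-closed part $S$ and $V\setminus S$ until singletons remain. Moreover,*
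$$\lceil\log n\rceil=\mathrm{rf}_1(\mathbf R)\le\mathrm{rf}_2(\mathbf R)\le\dots\le\mathrm{can}(\mathbf R),$$
*and $\mathrm{rf}_k(\mathbf R)=\mathrm{can}(\mathbf R)$ if every given diagnosis has at most $k$ axioms.*

*Proof.* By Proposition 1(1), such a tree is a reasoner-free strategy. Conversely, by Proposition 1(2), $V^+$ is $k$-closed at every node of a reasoner-free strategy. Follow the strategy while maintaining a subfamily $V'\subseteq V$. Split $V'$ into $V'\cap V^+$, which is $k$-closed in $V'$, and $V'\setminus V^+$. These parts lie in the families of the two children. Trivial splits are omitted, and the depth does not increase.

Every subfamily of an antichain is 1-closed. Every $(k+1)$-closed family is $k$-closed, and every family $\{R\in V:Q\subseteq R\}$ is $k$-closed for all $k$. This gives the chain.

Finally, let all diagnoses have at most $k$ axioms, let $S\neq\emptyset$ be $k$-closed, and put $Q=\bigcap S$. If $Q\subseteq R\in V$, each axiom outside $R$ is missing from some member of $S$. So $R$ contains an intersection of at most $k$ members of $S$, and $R\in S$. Thus $S=\{R\in V:Q\subseteq R\}$. ∎

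**Example 1.** Let $n>k$. Let the axioms be the $k$-subsets of $\{1,\dots,n\}$, and let $R_i$ consist of those containing $i$. Any $k$ or fewer indices different from $j$ extend to a $k$-subset avoiding $j$. So every subfamily is $k$-closed, and $\mathrm{rf}_k=\lceil\log n\rceil$.

However, $k+1$ distinct repairs have an empty intersection. A proper $(k+1)$-closed subfamily therefore has at most $k$ members, which gives
$$\mathrm{can}\ge\mathrm{rf}_{k+1}\ge(n-1)/k.$$
Thus the saving can be exponential, and one further negative test case can remove it.

**Remark 1.** A counterexample to [2, Conjecture 1] already occurs in the running example of [1, Tables 1–3]. Every repair except the one for the diagnosis $\{ax_2,ax_3\}$ entails $ax_2\vee ax_3$. Adding $ax_2$ to the exceptional repair completes the conflict $\{ax_2,ax_7\}$, and adding $ax_3$ completes $\{ax_3,ax_5,ax_6,ax_7\}$. Both conflicts yield the negative test case $M\to A$. So $ax_2\vee ax_3$ is a query with $V^0=\emptyset$. Its q-partition is not canonical, because the other five repairs have an empty intersection.

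### 3.3 Replacing a Reasoner-Free Strategy by Canonical Queries

We first record what happens when no balanced canonical query exists. The argument is the usual greedy step of adaptive group testing.

**Lemma 2.** *Let $S$ be a non-empty family of subsets of $\mathcal K$, and let $0<\varepsilon\le1/3$. Write $f(Q)$ for the fraction of members of $S$ that contain $Q$. Then one of the following holds.*

1. *Some $Q\subseteq\mathcal K$ has $\varepsilon\le f(Q)\le1-\varepsilon$.*
2. *Some $C\subseteq\mathcal K$ has $f(C)>1-\varepsilon$, and $f(\{a\})<\varepsilon$ for all $a\notin C$.*

*Proof.* Suppose (1) fails. Since $f(\emptyset)=1$, there is a maximal $C$ with $f(C)>1-\varepsilon$. For $a\notin C$ we then have $f(C\cup\{a\})<\varepsilon$, so
$$f(\{a\})\le f(C\cup\{a\})+1-f(C)<2\varepsilon\le1-\varepsilon.$$
As (1) fails, $f(\{a\})<\varepsilon$. ∎

The idea of the next proof is to use the unknown repair itself as the $k$-th set in Definition 2. To decide whether $R^*\in S$, it then suffices to inspect $R^*$ on the intersection of $k-1$ members of $S$.

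**Proposition 2.** *For every $\mathbf R$ and $k\ge1$, with $T=\mathrm{rf}_k(\mathbf R)$,*
$$\mathrm{can}(\mathbf R)\le9\,m^{1/k}(T\log n)^{1-1/k}.$$

*Proof.* Put $L=\log n\ge1$. If $k=1$ or $TL\ge m$, the claim follows from $\mathrm{can}(\mathbf R)\le m$. Otherwise define
$$\delta=(TL/m)^{1/k}<1,\qquad M=TL/\delta=m\delta^{k-1},\qquad r=L/\delta^{k-1}.$$
Then $M=m^{1/k}(TL)^{1-1/k}\ge1$ and $Mr=mL$. We use at most $9M$ queries.

**Stage 1: making the candidates similar.** We use the standard sampling argument for finite hypothesis classes [12]. Draw $\lceil2M\rceil$ axioms independently and uniformly. A fixed set of more than $r$ axioms is missed with probability at most $e^{-2Mr/m}=e^{-2L}\le n^{-2}$. So some sample meets every symmetric difference of two members of $\mathbf R$ that has size greater than $r$.

Ask the axioms of this sample one at a time. After these at most $3M$ queries, any two remaining candidates differ in at most $r$ axioms.

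**Stage 2: following the strategy.** Take a tree of depth $T$ as in Corollary 1. Suppose we have reached a node that carries $V\ni R^*$ and splits off the $k$-closed family $S$. We show how to decide whether $R^*\in S$ with at most $6L/\delta$ queries.

Let $S'$ consist of the members of $S$ that agree with all answers so far. If $S'$ is empty, then $R^*\notin S$. Otherwise apply Lemma 2 to $S'$ with $\varepsilon=\delta/3$.

- In case (1), ask $Q$, update $S'$ and repeat.
- In case (2), ask $C$. If the answer is *false*, update $S'$ and repeat.

Each repetition multiplies $|S'|$ by at most $1-\varepsilon$. So there are at most $1+(\ln n)/\varepsilon\le1+3L/\delta$ repetitions.

It remains to treat case (2) with the answer $C\subseteq R^*$. Let $p_a=f(\{a\})$, computed for the family $S'$ to which Lemma 2 was last applied. Two independent uniform members of $S'$ differ in $\sum_a2p_a(1-p_a)$ axioms on average. By Stage 1 this is at most $r$. Since $p_a<1/3$ outside $C$, we get $\sum_{a\notin C}p_a\le r$.

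Let $I$ be the intersection of $k-1$ independent uniform members of $S'$. Then
$$\mathbb E\,|I\setminus C|=\sum_{a\notin C}p_a^{\,k-1}\le r\delta^{k-2}=L/\delta.$$
Fix an outcome with $|I\setminus C|\le L/\delta$, and ask the axioms of $I\setminus C$ one at a time. Since $C\subseteq R^*$, we now know $J=I\cap R^*$. We claim that
$$R^*\in S\iff\text{every member of }V\text{ containing }J\text{ belongs to }S.$$
If $R^*\in S$, then $J$ is an intersection of $k$ members of $S$, and $k$-closedness gives the right side. The converse holds because $R^*\in V$ contains $J$.

The right side can be evaluated without further queries. So the node costs at most $2+4L/\delta\le6L/\delta$ queries. The total is at most $3M+6TL/\delta=9M$. ∎

### 3.4 A Matching Construction

The construction consists of disjoint blocks of repairs. One disjunctive query can dismiss a whole block, whereas canonical queries must hit each of its members.

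**Proposition 3.** *Let $k\ge2$, $m$, $n\ge 2$ and $T$ be integers with*
$$n\ge m^3,\qquad T\ge\log n,\qquad m\ge k2^{k+1}T\log n.$$
*There is a DPI with $m$ axioms and $k$ negative test cases whose family $\mathbf R$ of all repairs satisfies*
$$|\mathbf R|\le n,\qquad\mathrm{rf}_k(\mathbf R)\le T,\qquad\mathrm{can}(\mathbf R)\ge\tfrac1{96}\,m^{1/k}(T\log n)^{1-1/k}.$$

*Proof.* Put $L=\log n$. The hypotheses give $m\ge16L^2$ and $L\ge3\log m$. Hence $m\ge16$, so $L\ge12$, so $m>2^{11}$ and $T\ge L>33$. Define
$$b=\lfloor T/3\rfloor,\quad m_0=\lfloor m/b\rfloor,\quad n_0=\lfloor n^{2/3}\rfloor,\quad\delta=\Big(\frac{2kTL}{m}\Big)^{1/k},\quad\tau=\Big\lfloor\frac{\ln n_0}{4\delta}\Big\rfloor.$$
Then $b-1\ge T/4$, $m_0\ge2m/T$, $n_0\ge m^2>k$, $\ln n_0\ge L/3$ and $\delta\le1/2$.

**One block.** Choose subsets $F_1,\dots,F_{n_0}$ of an $m_0$-element set, putting each point into each subset independently with probability $\delta$. We show that, with positive probability, both of the following hold.

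- (i) For all $i_1,\dots,i_k$ and all $j\notin\{i_1,\dots,i_k\}$, we have $F_{i_1}\cap\dots\cap F_{i_k}\not\subseteq F_j$.
- (ii) Every set of at most $\tau$ points is disjoint from some $F_i$.

For (i), fix the indices. Each point is a witness with probability at least $\delta^k/2$. So there is no witness with probability at most $e^{-m_0\delta^k/2}\le e^{-2kL}\le n^{-2k}$. There are at most $n^{k+1}$ choices of indices, so (i) fails with probability at most $1/n$.

For (ii), a fixed set is disjoint from $F_i$ with probability at least $(1-\delta)^\tau\ge e^{-2\delta\tau}\ge n_0^{-1/2}$. It therefore meets all $F_i$ with probability at most $e^{-\sqrt{n_0}}\le e^{-m}$. So (ii) fails with probability at most $(2/e)^m$. The two failure probabilities sum to less than 1.

**The family.** Let $\mathbf R$ consist of $b$ copies of such a block on disjoint sets of axioms. Then $|\mathbf R|=bn_0\le m\,n^{2/3}\le n$. By (i), $\mathbf R$ is an antichain of non-empty sets. Lemma 1, with all $X_c$ equal to one member of $\mathbf R$, provides the DPI.

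**A short reasoner-free strategy.** By (i), any $k$ members of a block share an axiom, and this axiom lies in no member of another block. So each block is $k$-closed, and $b-1$ splits determine the block of $R^*$. Inside a block, (i) makes every subfamily $k$-closed, so we can bisect. Hence
$$\mathrm{rf}_k(\mathbf R)\le b-1+\lceil\log n_0\rceil\le T/3+2L/3\le T.$$

**Canonical queries.** Answer *false* to every non-empty $Q\subseteq\mathcal K$, and mark one axiom of $Q$. Every repair without marked axioms agrees with all these answers. After fewer than $(b-1)(\tau+1)$ queries, at least two blocks have at most $\tau$ marked axioms. By (ii), at least two candidates remain. Therefore
$$\mathrm{can}(\mathbf R)\ge(b-1)(\tau+1)\ge\frac{TL}{48\,\delta}=\frac{m^{1/k}(TL)^{1-1/k}}{48\,(2k)^{1/k}}.$$
Finally, $(2k)^{1/k}\le2$ for $k\ge2$. ∎

**Corollary 2.** *Fix $k\ge2$, and let $m\to\infty$ with $n\ge m^4$. Over all families of at most $n$ repairs on $m$ axioms, the maximum of $\mathrm{can}/\mathrm{rf}_k$ is*
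$$\Theta\Big(\min\big\{m^{1/k}(\log n)^{1-2/k},\ \sqrt m\,\big\}\Big).$$
*Without a bound on the number of repairs, it is $\Theta(\sqrt m)$.*

*Proof.* Let $L=\log|\mathbf R|$. Since $\mathrm{rf}_k\ge L$, Proposition 2 bounds the ratio by $9m^{1/k}L^{1-2/k}$. This is at most $9\sqrt m$ if $L\le\sqrt m$. If $L>\sqrt m$, the ratio is at most $m/L<\sqrt m$.

For the lower bound, let $\ell$ be the integer part of $\min\{\log n,\sqrt{m/(k2^{k+1})}\}$. For large $m$ we have $2^\ell\ge m^3$. Proposition 3, with $2^\ell$ in place of $n$ and $T=\ell$, gives a ratio of at least $m^{1/k}\ell^{1-2/k}/96$. ∎

### 3.5 Debuggers That Do Not Know Their Q-Partitions

Definition 1 requires the debugger to know the effect of each query in advance. We now drop this requirement and also admit randomization and reasoner calls.

**Definition 3.** A *black-box debugger* for $(\mathbf R,k)$ knows the axioms and negative test cases only by name. In each step it forms a Boolean combination $\varphi$ of them. It then either submits $\varphi$ to the user or asks a reasoner whether $\mathcal B\cup P\models\varphi$ in the initial DPI. For every $(\mathbf R,k)$-instance and every user, it must output $R^*$ with probability at least $2/3$. The least worst-case number of steps is denoted by $\mathrm{bb}_k(\mathbf R)$.

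Checks that involve earlier queries are included, since these queries can be built into $\varphi$. The queries $Q_S$ show that $\mathrm{bb}_k\le\mathrm{rf}_k$, and $\mathrm{bb}_k\ge1$ because $n\ge2$.

**Unique disjointness.** In this problem, $k\ge2$ players hold sets $A_1,\dots,A_k\subseteq\{1,\dots,s\}$ and communicate on a shared blackboard. The sets are either pairwise disjoint, or they all share one element and are otherwise pairwise disjoint. Gronemeier [10, Theorem 1.2] proved that distinguishing the two cases with private coins and a sufficiently small constant error takes $\Omega(s/k)$ bits. Public coins can be replaced by private ones at a cost of $O(\log(ks))$ bits and an arbitrarily small constant increase in error [11].

An *$s$-flower* is a sequence $R_1,\dots,R_s\in\mathbf R$, possibly with repetitions, together with a set $C\subseteq R_1\cap\dots\cap R_s$ such that

- $C$ contains no member of $\mathbf R$, and
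- every axiom outside $C$ lies in $R_i$ for fewer than $k$ indices $i$.

**Lemma 3.** *There is an absolute constant $c_0\ge1$ such that, for $k\ge2$, every $s$-flower satisfies $s\le c_0k^2\,\mathrm{bb}_k(\mathbf R)$.*

*Proof.* Let $T=\mathrm{bb}_k(\mathbf R)$. Given an input of unique disjointness, player $c$ forms
$$X_c=C\cup\bigcup_{i\in A_c}R_i.$$
No axiom outside $C$ lies in $R_i$ for $k$ distinct indices. Hence $X_1\cap\dots\cap X_k=C$ in the disjoint case, and $X_1\cap\dots\cap X_k=R_t$ if the common element is $t$.

In the second case, consider the DPI of Lemma 1 with $R^*=R_t$ and $\mathbf S=\mathbf R$. Let the intended KB have exactly the models $u_1,\dots,u_k$. It entails $R_t\cup\mathcal B$ and no $\nu_c$, so it describes a legitimate user.

The players run the debugger with public coins. For each $\varphi$, player $c$ announces whether $u_c$ satisfies $\varphi$. These $k$ bits determine the user's answer. They also determine the reasoner's answer, since the models $w_R$ are known to everyone.

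If the debugger outputs some $R\in\mathbf R$ within $T$ steps, the players check with $k$ more bits whether $R\subseteq X_c$ for all $c$. They accept if so and reject in all other cases.

With a common element, they accept with probability at least $2/3$. In the disjoint case they never accept, because $C$ contains no member of $\mathbf R$. A constant number of repetitions makes the error sufficiently small. Therefore $s/k=O(kT+\log(ks))$. Using $\log s\le2\sqrt s$, we get $s=O(k^2T+k\sqrt s)$ and hence $s=O(k^2T)$. ∎

Let $\mathrm{spl}(\mathbf R)$ be the worst-case number of queries when each step uses a most evenly balanced canonical q-partition of the surviving candidates, with arbitrary tie-breaking. This is the method of [1] with the split-in-half measure and threshold zero.

**Proposition 4.** *For every $\mathbf R$ and $k\ge2$, with an absolute implied constant,*
$$\mathrm{spl}(\mathbf R)=O\big(k\,m^{1/k}\,\mathrm{bb}_k(\mathbf R)^{1-1/k}\log n\big).$$
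*If also $k\ge\log m$, then $\mathrm{spl}(\mathbf R)=O(\mathrm{bb}_k(\mathbf R)\log m\log n)$.*

*Proof.* Let $T=\mathrm{bb}_k(\mathbf R)$ and $s=\lfloor c_0k^2T\rfloor+1$. By Lemma 3, there is no $s$-flower. Put
$$\varepsilon=\min\Big\{\frac13,\ \frac{k}{9\,m^{1/k}s^{1-1/k}}\Big\}.$$
We claim that case (1) of Lemma 2 holds for every $V\subseteq\mathbf R$ with $|V|\ge2$.

Otherwise, take $C$ from case (2). More than two thirds of the members of $V$ contain $C$, so at least two do. As $\mathbf R$ is an antichain, $C$ contains no member of $\mathbf R$.

Draw $2s$ repairs independently and uniformly from the members of $V$ that contain $C$. An axiom outside $C$ lies in a given draw with probability at most $\varepsilon/(1-\varepsilon)\le3\varepsilon/2$. Call a pair *bad* if it consists of an axiom outside $C$ and a set of $k$ draws that all contain it. The expected number of bad pairs is at most
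$$m\binom{2s}{k}\Big(\frac{3\varepsilon}{2}\Big)^k\le m\Big(\frac{3es\varepsilon}{k}\Big)^k\le s.$$
Fix an outcome with at most $s$ bad pairs and delete one draw from each. At least $s$ draws remain, and any $s$ of them form an $s$-flower. This contradiction proves the claim.

Every split-in-half query thus eliminates at least an $\varepsilon$ fraction of the candidates. Hence $\mathrm{spl}(\mathbf R)\le(\ln n)/\varepsilon$, and $1/\varepsilon\le18c_0\,k\,m^{1/k}T^{1-1/k}$.

For the last statement, apply this bound with $k'=\max\{2,\lceil\log m\rceil\}\le k$. Then $m^{1/k'}\le2$, and $\mathrm{bb}_{k'}\le\mathrm{bb}_k$ because test cases may be repeated. ∎

**Remark 2.** Since $\mathrm{bb}_k\le\mathrm{rf}_k$ and $\mathrm{can}\le\mathrm{spl}$, Proposition 3 shows that, in its parameter range, Proposition 4 is optimal up to a factor $O(k(\log n)^{1/k})$. We do not know whether this factor is needed.

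## 4 Summary and Conclusion

For propositional debugging with the true diagnosis among the given candidates, we have shown the following.

1. *Search space.* With at most $k$ negative test cases, the two-way q-partitions guaranteed by the diagnoses are exactly the $k$-closed splits. They coincide with the canonical ones when no diagnosis has more than $k$ axioms.
2. *Possible saving.* Canonical queries can replace $T$ reasoner-free queries at a cost of $O(m^{1/k}(T\log n)^{1-1/k})$, and this is tight in the range of Proposition 3. For fixed $k\ge2$, the worst ratio is $\Theta(\sqrt m)$.
3. *Near-optimality of the existing method.* For $k\ge\max\{2,\log m\}$, canonical split-in-half is within a factor $O(\log m\log n)$ of every black-box debugger. Here the debugger pays for queries and reasoner calls on its worst instance with the given diagnoses.

The improved queries $Q_S$ use disjunction and can be long. It remains open how much of the saving can be kept with short queries, and whether Proposition 2 holds with $\mathrm{bb}_k$ in place of $\mathrm{rf}_k$.
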